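# The Statistical Limits of Lumping and Aggregating a Markov Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Markov chain on $p$ states can be compressed by merging its states into $r$ blocks. We determine how long a trajectory is needed to find the blocks. For lumpable chains, the minimax total variation error of the compressed model is of order $(r\log r)^{1/4}\sqrt{p/n}$. The upper and lower bounds match up to universal constants when $r$ is at most about $\sqrt p$. The upper bound assumes nothing about the spectrum, the mixing time or the stationary distribution, and it extends to chains that are only approximately lumpable. For aggregable chains, finding the blocks to a fixed accuracy takes $pr^{2/3}$ transitions, up to powers of $\log r$. Both tasks are therefore polynomially cheaper in $r$ than estimating a rank-$r$ transition matrix. We also show that approximate lumping is NP-hard even when the chain is known and exactly lumpable.

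## 1 Introduction

A large stochastic system is often replaced by a small one whose states are groups of the original states. The replacement is exact if the chain is *lumpable*, meaning that the probability of moving into each block depends only on the current block. The chain is *aggregable* if the whole law of the next state depends only on the current block. In applications the blocks are unknown and must be found from a trajectory $X_0,\ldots,X_n$.

Zhang and Wang [1] posed this problem under the name of state compression and asked for its statistical limits. They distinguished two goals, estimating a low-rank model and finding the blocks, and regarded the two as essentially equivalent. For the first goal they proved the rate $\sqrt{pr/n}$, up to logarithms, for rapidly mixing chains with nearly uniform stationary distribution. For the second they gave spectral methods but no lower bounds. Their guarantee for lumpable chains [1, Theorem 7] contains a term that does not decrease with $n$. They concluded that recovery requires the motion between blocks to be the leading spectral component of the chain.

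The lumpable case is difficult because lumpability says nothing about where a transition lands inside a block. The model has about $p^2$ nuisance parameters and may have full rank. When $n\ll pr$, a typical state is not even visited often enough to estimate its $r$ block transition probabilities.

We show that the blocks can nevertheless be found in this regime. The results are the following.

1. *The minimax rate for lumping.* An $\varepsilon$-accurate lumping, with its reduced transition matrix, can be learned from
$$n\asymp p\sqrt{r\log r}\,/\varepsilon^2$$
transitions and no fewer (Theorems 1 and 2). The upper bound covers reducible and periodic chains and every initial state. The same rate governs recovery of the true partition, with an identifiability margin in place of $\varepsilon$ (Corollary 1).

2. *A computational barrier.* No polynomial-time method attains even a small constant error on all lumpable chains, unless $\mathrm{NP}\subseteq\mathrm{BPP}$ (Theorem 3).

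3. *The exponent for aggregation.* A fixed-accuracy aggregation takes $pr^{2/3}$ transitions, up to powers of $\log r$ (Theorems 4 and 5).

Thus lumping, aggregation and model estimation have three different exponents in $r$, namely $1/2$, $2/3$ and $1$.

**Outline.** Section 2 discusses earlier work and Section 3 defines the losses. Sections 4 and 5 treat lumpable and aggregable chains. All proofs are in the supplement.

**Notations.** We write $[p]=\{1,\ldots,p\}$ and $a_+=\max\{a,0\}$. Row $x$ of a matrix $\mathbf P$ is $\mathbf P_x$. The letters $c,C$ denote positive universal constants that may change between occurrences. Throughout, $r\ge2$ and
$$\rho=\sqrt{r\log r},\qquad \varepsilon_n=\sqrt{p\rho/n}.$$

## 2 Related Literature

The closest works are [1] and Yang, Braverman, Zhao and Wang [3]. Both recover lumpable partitions from leading spectral components, and [3] leaves approximate lumpability open. Sanders, Proutière and Yun [4] study block Markov chains, which have a fixed number of blocks and uniform transitions into each block, so the nuisance parameters above are absent. Nilsson Jacobi [5] gives a spectral procedure for finding lumpings of a given matrix.

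Kiefer and Tang [6] study approximate quotients of labelled chains whose rows are all known to small $\ell_1$ error. They prove that minimizing the size of such a quotient is NP-hard. Theorem 3 differs in having a constant gap and a promise of exact lumpability. Jain and Orlitsky [7] estimate low-rank probability matrices from nearly $pr/\varepsilon^2$ independent samples.

Our criterion for lumping is built from the debiased chi-square statistic of distribution testing [8]. The behavior of optimal tests at very small error probabilities was found by Diakonikolas et al. [9, 10], and it suggests the rate proved here. A threshold of order $\sqrt{r\log r}$ also occurs for high-dimensional isotropic Gaussian mixtures [11, 12]. In that setting Even, Giraud and Verzelen [11] show that clustering can be easier than estimating the centers. Kumar, Pote and Scarlett [13] apply testing methods to the clustering of discrete distributions.

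Three further ideas are borrowed. The lower bound for lumping uses the correspondence between Dirichlet environments and reinforced walks [14]. The upper bound for aggregation builds an estimator from pairwise tests, following Le Cam and Birgé [15]. The lower bound for aggregation adapts the heavy and light symbols of closeness testing [16, 17].

## 3 Lumpability, Aggregability, and Compression Error

Let $\mathbf P$ be a transition matrix on $[p]$. A partition is a map $\sigma:[p]\to[r]$. It is *balanced* if each block has $p/r$ elements. Put
$$\mathbf P^\sigma_{xl}=\sum_{y:\sigma(y)=l}\mathbf P_{xy}.$$
The chain is lumpable with respect to $\sigma$ if $\mathbf P^\sigma_x=\mathbf Q_{\sigma(x)}$ for all $x$, for some $r\times r$ stochastic matrix $\mathbf Q$ [2].

**Definition 1 (Compression Errors).** For a probability vector $w$ on $[p]$, let
$$L_w(\sigma,\mathbf Q)=\sum_xw_x\|\mathbf P^\sigma_x-\mathbf Q_{\sigma(x)}\|_1,\qquad A_w(\sigma)=\min_{\mathbf G}\sum_xw_x\|\mathbf P_x-\mathbf G_{\sigma(x)}\|_1,$$
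where $\mathbf G$ ranges over $r\times p$ stochastic matrices. The chi-square version of $L_w$ is given by
$$D_w^2(\sigma,\mathbf Q)=\sum_xw_x\sum_{l=1}^r\frac{(\mathbf P^\sigma_{xl}-\mathbf Q_{\sigma(x)l})^2}{\mathbf Q_{\sigma(x)l}+1/r}.$$

Cauchy–Schwarz gives $L_w\le\sqrt2D_w$. Also $\min_{\mathbf Q}L_w(\sigma,\mathbf Q)\le A_w(\sigma)$, so an accurate aggregation is a more demanding goal than an accurate lumping.

Let $N_x=\#\{0\le i<n:X_i=x\}$, $\tilde\pi_x=N_x/n$ and $\bar\pi=\mathbb E\tilde\pi$. These weights are defined for every chain. For an ergodic chain, $\pi$ is the stationary distribution and $\tau_*$ is the $1/4$-mixing time.

A small lumping error means that the reduced chain predicts future blocks almost as well as the full chain does.

**Proposition 1 (Prediction).** Suppose $X_0\sim\pi$. The expected $\ell_1$ distance between the law of $(\sigma(X_1),\ldots,\sigma(X_k))$ given $X_0$ and the law of $k$ steps of $\mathbf Q$ from $\sigma(X_0)$ is at most $kL_\pi(\sigma,\mathbf Q)$.

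**Proposition 2 (Change of Weights).** For an ergodic chain with any initial law, and any random variables $\delta_x\in[0,2]$,
$$\mathbb E\sum_x\pi_x\delta_x\le2\,\mathbb E\sum_x\tilde\pi_x\delta_x+\frac{32p\tau_*}{n}.$$

## 4 Minimax Estimation of Lumpable Partitions

The partition with one block is always lumpable, so a family $\mathcal C$ of admissible partitions must be specified. It may consist of the balanced partitions, or of those that refine a given reward function. The upper bound allows any fixed nonempty $\mathcal C\subseteq[r]^p$.

### 4.1 A Debiased Chi-Square Method

The method compares each state's block counts with a proposed row of $\mathbf Q$ and subtracts the contribution of sampling noise. Auxiliary exponential clocks make the counts Poisson. Windows of increasing length allow rare and frequent states to be treated together.

> **Algorithm 1 (Chi-Square Lumping).**
>
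> **Input:** $X_0,\ldots,X_n$, $r$, $\mathcal C$.
>
> 1. Draw independent standard exponentials $E_0,\ldots,E_{n-1}$. Give the transition $(X_k,X_{k+1})$ the stamp $\sum_{i\le k:X_i=X_k}E_i$. Put $T_x=\sum_{i<n:X_i=x}E_i$.
> 2. Put $m=n/p$, $b_0=\rho$, $t_j=\min\{b_j,m\}$ and $b_{j+1}=b_j+t_j$. The *window* $B=(x,j)$ is the interval $(b_j,b_{j+1}]$ at state $x$. Its length is $t_B=t_j$, and it is *complete* if $T_x\ge b_{j+1}$.
> 3. Let $M^\sigma_{Bl}$ count the transitions from $x$ into $\sigma^{-1}(l)$ with stamp in $B$. Define
> $$\Phi(\sigma,\mathbf Q)=\frac1m\sum_{B=(x,j)\text{ complete}}\ \sum_{l=1}^r\frac{(M^\sigma_{Bl}-t_B\mathbf Q_{\sigma(x)l})^2-M^\sigma_{Bl}}{\mathbf Q_{\sigma(x)l}+1/r}.$$
>
> **Output:** a minimizer $(\hat\sigma,\hat{\mathbf Q})$ of $\Phi$ over $\sigma\in\mathcal C$ and stochastic $\mathbf Q$ with entries in $n^{-1}\mathbb Z$.

### 4.2 Total Variation Upper Bound

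**Theorem 1 (Upper Bound).** Suppose $n\ge p\rho$ and
$$r^2\log(n+1)\le p\log r.\tag{1}$$
For every transition matrix $\mathbf P$ and every initial law, Algorithm 1 satisfies
$$\mathbb E\,L_{\tilde\pi}(\hat\sigma,\hat{\mathbf Q})\le C\min_{\sigma\in\mathcal C,\ \mathbf Q}D_{\bar\pi}(\sigma,\mathbf Q)+C(r\log r)^{1/4}\sqrt{\frac pn}.$$
The first term vanishes if $\mathbf P$ is lumpable with respect to a member of $\mathcal C$.

The proof rests on a lower-tail inequality for the chi-square statistic (Lemma 1). The upper tail of this statistic is heavy, but it matters only at a single comparison pair. Only the lower tail has to be controlled uniformly over partitions.

**Remark 1 (Origin of the rate).** Heuristically, $m$ departures from one state expose an error $\varepsilon$ in its block probabilities with large-deviation exponent $m^2\varepsilon^4/r$. These exponents add over the $p$ states and must exceed the entropy $p\log r$ of the partitions. This gives $m\asymp\rho/\varepsilon^2$.

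**Remark 2 (Mixing time).** By Proposition 2, the same bound holds for $L_\pi$ after adding $32p\tau_*/n$. The mixing time does not multiply the leading term, and $\pi_{\min}$ and $\pi_{\max}$ do not appear.

**Remark 3 (Number of blocks).** Condition (1) ensures that the grid for $\mathbf Q$ has at most $r^p$ points. For $n$ polynomial in $p$, it allows $r$ up to order $\sqrt p$.

### 4.3 Minimax Lower Bound

Let $d(\sigma,\sigma')$ be the fraction of states on which two partitions disagree, minimized over relabellings of the blocks. Call $(\mathbf P,\sigma_*)$ *$\gamma$-identifiable* if $\sigma_*$ is a balanced lumpable partition of $\mathbf P$ and
$$\min_{\mathbf Q}L_\pi(\sigma,\mathbf Q)\ge\gamma\quad\text{for every balanced }\sigma\text{ with }d(\sigma,\sigma_*)>1/10.$$

**Theorem 2 (Lower Bound).** Suppose $r$ divides $p$, $p\ge\max\{r^2,C\}$ and $n\ge Cp\rho$. There is a family of $c\varepsilon_n$-identifiable pairs $(\mathbf P,\sigma_*)$, all with $\tau_*\le4$, $\pi_{\min}\ge1/(2p)$ and the same reduced matrix, with the following property when $X_0$ is uniform. For every estimator $\hat\sigma$, some pair in the family satisfies
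$$\mathbb P\{d(\hat\sigma,\sigma_*)>1/10\}\ge1/2.$$
If $\hat\sigma$ is always balanced, then for this pair and any estimator $\hat{\mathbf Q}$, both $\mathbb EL_\pi(\hat\sigma,\hat{\mathbf Q})$ and $\mathbb EL_{\tilde\pi}(\hat\sigma,\hat{\mathbf Q})$ are at least $c\varepsilon_n$.

Under the hypotheses of both theorems we obtain
$$\inf_{\hat\sigma,\hat{\mathbf Q}}\ \sup_{\mathbf P}\ \mathbb EL_{\tilde\pi}(\hat\sigma,\hat{\mathbf Q})\asymp(r\log r)^{1/4}\sqrt{\frac pn}.$$
Here $\hat\sigma$ is balanced, and the supremum is over all chains with a balanced lumpable partition and all initial laws.

**Corollary 1 (Recovery of the Partition).** Suppose $r$ divides $p$, $p\ge\max\{r^2,C\}$ and $\gamma\le c$. Take $\mathcal C$ to be the balanced partitions. If (1) holds and
$$n\ge C\left(\frac{p\sqrt{r\log r}}{\gamma^2}+\frac{p\tau_*}{\gamma}\right),$$
then for every $\gamma$-identifiable pair, Algorithm 1 gives $d(\hat\sigma,\sigma_*)\le1/10$ with probability at least $0.9$. If $n\le cp\sqrt{r\log r}/\gamma^2$, every estimator fails with probability at least $1/2$ on some $\gamma$-identifiable pair with $\tau_*\le4$.

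Recovery therefore does not require the block dynamics to lead the spectrum.

### 4.4 A Computational Barrier

Algorithm 1 searches over exponentially many partitions. The next result shows that no efficient method has a comparable guarantee.

**Theorem 3 (Hardness).** For some constant $c_0>0$, it is NP-hard to distinguish the following two cases, given a rational $\mathbf P$ with $\tau_*\le4$ and $\pi_{\min}\ge1/(2p)$.

- $\mathbf P$ is lumpable with respect to a balanced partition into two blocks.
- $L_\pi(\sigma,\mathbf Q)\ge c_0$ for every balanced two-block $\sigma$ and every $\mathbf Q$.

Trajectories of polynomial length can be simulated from $\mathbf P$. A polynomial-time estimator with error below $c_0$ on all such lumpable chains would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$.

## 5 State Compression for Aggregable Markov Chains

A chain is *$r$-aggregable* if $\mathbf P_x=\mathbf G_{\sigma_*(x)}$ for some $\sigma_*:[p]\to[r]$ and some $\mathbf G$. No balance condition is imposed in this section. Estimating $\mathbf P$ requires order $pr$ transitions even when $\sigma_*$ is known, since $r$ unrelated distributions on $p$ points must be learned [18]. The partition can be found much sooner.

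If $\sigma$ is an aggregation, replacing the origin of a transition by a resampled state from the same block leaves the joint law unchanged. The method tests this invariance as seen through every other partition $\sigma'$.

> **Algorithm 2 (Aggregation by Resampling).**
>
> **Input:** $X_0,\ldots,X_n$, $r$, $\varepsilon$.
>
> 1. Assign stamps as in Algorithm 1. Round each $T_x$ down to a multiple $t_x$ of $\varepsilon n/p$, and let $\mu_x=t_x/\sum_yt_y$.
> 2. Keep the transitions from each $x$ with stamp at most $t_x$. Shuffle the retained transitions and divide them into two halves.
> 3. For each pair $(\sigma,\sigma')$, form two samples on $[r]\times[p]$. Map a transition $(X,Y)$ in the first half to $(\sigma'(X),Y)$. Map one in the second half to $(\sigma'(\tilde X),Y)$, where $\tilde X$ is drawn from $\mu$ conditionally on $\sigma(\tilde X)=\sigma(X)$.
> 4. Apply the closeness test of [10] to the two samples, with the parameters in Section C.1.
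>
> **Output:** a partition $\hat\sigma$ for which the test accepts for every $\sigma'$, or an arbitrary partition if there is none.

**Theorem 4 (Upper Bound).** Let $0<\varepsilon\le1/4$ and
$$n\ge Cpr^{2/3}\varepsilon^{-4}\log^3(r/\varepsilon).$$
For every $r$-aggregable chain and every initial law, Algorithm 2 satisfies $\mathbb EA_{\tilde\pi}(\hat\sigma)\le C\varepsilon$.

**Theorem 5 (Lower Bound).** Suppose $r\ge3$, $p\ge\max\{r^2,C\}$ and $n\le cpr^{2/3}$. For every estimator $\hat\sigma$, there are an $r$-aggregable chain with $\tau_*\le4$ and an initial law such that $\mathbb EA_\pi(\hat\sigma)\ge c$. If also $n\ge Cp$, the same holds for $A_{\tilde\pi}$.

**Remark 4 (Why the exponent is larger).** Two blocks may share a set of destinations, each of which is seen about once. Repeated visits to these destinations conceal the rarer repeated visits that distinguish the two blocks. The proof of Theorem 5 is built on this effect.

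## 6 Summary

The minimax error for lumping a Markov chain is of order $(r\log r)^{1/4}\sqrt{p/n}$, with no spectral or mixing assumption. Aggregation has exponent $2/3$ in the number of blocks. In both cases the compression can be found from a trajectory too short to estimate the transition matrix.

Three questions remain. We have not determined the lumping rate when (1) fails. For aggregation, we do not claim that the logarithms or the dependence on $\varepsilon$ are sharp. Finally, both algorithms use exhaustive search, and we have proved a computational barrier only for lumping.

---

# Supplement

Sections A–C prove the results in order, using four lemmas proved in Section D. We write
$$\delta_x(\sigma,\mathbf Q)=\|\mathbf P^\sigma_x-\mathbf Q_{\sigma(x)}\|_1.$$
Two standard inequalities recur. The first is
$$(a-2b)_+\le(a-b)^2/a\qquad(a>0).\tag{2}$$
The second is Fano's inequality. Suppose that every fixed output is successful for a random parameter $\Theta$ with prior probability at most $e^{-H}$. Then every estimator satisfies
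$$\mathbb P(\text{success})\le\frac{I(\Theta;\text{data})+\log2}{H}.\tag{3}$$
Moreover $I(\Theta;\text{data})\le\mathbb E\,\mathrm{KL}(\mathbb P_\Theta\|\mathbb P_0)$ for every fixed law $\mathbb P_0$.

## A Proofs for Results of Section 3

### A.1 Proof of Proposition 1

Construct a $\mathbf Q$-chain with $Z_0=\sigma(X_0)$. As long as $Z_i=\sigma(X_i)$, couple $Z_{i+1}$ maximally with $\sigma(X_{i+1})$ given the past. The first disagreement occurs at step $i+1$ with probability at most $\frac12\mathbb E\delta_{X_i}=\frac12L_\pi$. Sum over $i<k$. ∎

### A.2 Proof of Proposition 2

Let $\beta_k=\max_y\frac12\|(\mathbf P^k)_y-\pi\|_1$. Then $\beta_k\le2^{-\lfloor k/\tau_*\rfloor}$ [19, Section 4.5], so $\sum_{k\ge0}\beta_k\le2\tau_*$.

Fix $x$ and put $\xi_i=1\{X_i=x\}-\pi_x$. We have $|\mathbb E(\xi_{i+k}\mid X_0,\ldots,X_i)|\le\beta_k$ and $\mathbb E|\xi_i|\le2\pi_x+\beta_i$. Hence
$$\mathbb E(N_x-n\pi_x)^2\le4\tau_*\sum_{i<n}\mathbb E|\xi_i|\le8\tau_*(n\pi_x+\tau_*).$$
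If $n\pi_x\ge\tau_*$, then (2) gives $\mathbb E(n\pi_x-2N_x)_+\le16\tau_*$. If $n\pi_x<\tau_*$, this bound is trivial. Now sum $\pi_x\delta_x\le2\tilde\pi_x\delta_x+2(\pi_x-2\tilde\pi_x)_+$ over $x$. ∎

## B Proofs for Results of Section 4

### B.1 Proof of Theorem 1

**(a) Poisson representation.** Give each state $x$ an independent rate-one Poisson process on $(0,\infty)$, with independent marks of law $\mathbf P_x$. Let the $k$th departure from $x$ go to the mark of the $k$th point, and let its stamp be the position of that point. This reproduces the joint law of the trajectory and the stamps.

Given the trajectory, $T_x$ is a gamma variable with mean and variance $N_x$. Together with (2), this gives
$$\mathbb ET_x=n\bar\pi_x,\qquad\mathbb E\sum_x(N_x-2T_x)_+\le p.\tag{4}$$

Call $B=(x,j)$ *opened* if $T_x>b_j$, and put $\omega_B=t_B/m\le1$. Complete windows are opened. Lemma 2(i) gives
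$$\mathbb E\sum_{B\text{ opened}}\omega_B\le2p.\tag{5}$$

Define $M^\sigma_{Bl}$ from the Poisson processes for every window, complete or not. For fixed $(\sigma,\mathbf Q)$, put $s=\rho/(128r)$ and
$$S_B=\sum_l\frac{(M^\sigma_{Bl}-t_B\mathbf Q_{\sigma(x)l})^2-M^\sigma_{Bl}}{t_B(\mathbf Q_{\sigma(x)l}+1/r)},\qquad Z_B=s\left(\frac{t_B\delta_x^2}{24}-S_B\right).$$
Then $\Phi=\sum_{B\text{ complete}}\omega_BS_B$. Since $t_B\ge\rho$, Lemma 1 gives $\mathbb Ee^{Z_B}\le r$, and therefore
$$\mathbb Ee^{(Z_B)_+}\le1+r\le r^2.\tag{6}$$
Note that $(\log r)/s=128\rho$.

**(b) A uniform lower bound on $\Phi$.** Put
$$V(\sigma,\mathbf Q)=\frac1m\sum_{B\text{ complete}}t_B^2\delta_x^2,\qquad\Xi(\sigma,\mathbf Q)=\sum_{B\text{ opened}}\omega_B\{(Z_B)_+-2\log r\}.$$
By (6) and Jensen's inequality, $\exp(\omega_B\{(Z_B)_+-2\log r\})$ has mean at most one. Lemma 2(iii) then gives $\mathbb Ee^{\Xi}\le1$.

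By (1), the algorithm has at most $r^p(n+1)^{r^2}\le r^{2p}$ candidates. Hence $\mathbb E\max\Xi\le2p\log r$, where the maximum is over the candidates. For every candidate,
$$s(V/24-\Phi)=\sum_{B\text{ complete}}\omega_BZ_B\le\Xi+2\log r\sum_{B\text{ opened}}\omega_B.$$
Using (5), we obtain
$$\mathbb EV(\hat\sigma,\hat{\mathbf Q})/24\le\mathbb E\Phi(\hat\sigma,\hat{\mathbf Q})+768p\rho.\tag{7}$$

**(c) The comparison pair.** Fix $\sigma\in\mathcal C$ and a stochastic $\mathbf Q$. Round $\mathbf Q$ to a stochastic matrix $\mathbf Q^\circ$ on the grid, changing each entry by at most $1/n$. The hypotheses imply $2r\le r^2\le p\le n$, so the denominators in $D^2$ shrink by at most a factor of two. Thus
$$D^2_{\bar\pi}(\sigma,\mathbf Q^\circ)\le4D^2_{\bar\pi}(\sigma,\mathbf Q)+2r^2/n^2.$$

Let $\chi_x^2$ be the inner sum in the definition of $D^2(\sigma,\mathbf Q^\circ)$. At this pair, $\mathbb ES_B=t_B\chi_x^2$. Also $s(-S_B)_+\le(Z_B)_+$, so (6) gives $\mathbb E(-S_B)_+\le256\rho$. Hence
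$$\mathbb E(S_B)_+\le t_B\chi_x^2+256\rho.$$
By Lemma 2(iii), the event that $B$ is opened is independent of $S_B$. Lemma 2(i), (4) and (5) now give
$$\mathbb E\Phi(\sigma,\mathbf Q^\circ)\le\sum_B\mathbb P(B\text{ opened})\,\omega_B\,\mathbb E(S_B)_+\le2nD^2_{\bar\pi}(\sigma,\mathbf Q^\circ)+512p\rho.$$
The estimator minimizes $\Phi$, so (7) yields
$$\mathbb EV(\hat\sigma,\hat{\mathbf Q})\le C\{nD^2_{\bar\pi}(\sigma,\mathbf Q)+p\rho\}.\tag{8}$$

**(d) Conclusion.** Evaluate $\delta_x$ and $V$ at the estimator. States with $T_x<2\rho$ contribute at most $4p\rho$ to $\sum_xT_x\delta_x$. For the other states, use Cauchy–Schwarz and Lemma 2(ii):
$$\sum_xT_x\delta_x\le4p\rho+\Big(32V\sum_x(T_x+m)\Big)^{1/2}.$$
Since $\mathbb E\sum_x(T_x+m)=2n$, the expectation is at most $4p\rho+8\sqrt{n\,\mathbb EV}$. By (4),
$$\mathbb EL_{\tilde\pi}(\hat\sigma,\hat{\mathbf Q})\le\frac{2p+8p\rho}{n}+16\sqrt{\frac{\mathbb EV}{n}}.$$
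The theorem follows from (8) and $p\le p\rho\le n$. ∎

### B.2 Proof of Theorem 2

**(a) The prior.** Put $k=p/r$ and $\theta=100n/(p\rho)$. We may assume $\theta\ge320$. Draw $\sigma$ uniformly among the balanced maps.

Given $\sigma$, construct a stochastic matrix $\mathbf R$ as follows. Independently for each $x$ and $l$, the restriction of $\mathbf R_x$ to $\sigma^{-1}(l)$ is $1/r$ times a $\mathrm{Dirichlet}(\theta/k,\ldots,\theta/k)$ vector. With $u$ the uniform row vector on $[p]$, set
$$\mathbf P=\tfrac13(\mathbf I+\mathbf 1u+\mathbf R).\tag{9}$$
This chain is lumpable with respect to $\sigma$, with reduced matrix $\frac13\mathbf I+\frac2{3r}\mathbf 1\mathbf 1^\top$. Every matrix of the form (9) has $\tau_*\le4$, because $(2/3)^4<1/4$. Its stationary distribution is
$$\pi=\sum_{j\ge0}2^{-j-1}u\mathbf R^j\ge u/2.\tag{10}$$

**(b) Identifiability.** Fix $\sigma$ and a balanced $\sigma'$ with $d(\sigma,\sigma')>1/10$. The matrix
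$$W_{ab}=|\sigma^{-1}(a)\cap\sigma'^{-1}(b)|/k$$
is doubly stochastic and satisfies the hypothesis of Lemma 3. The vectors $U_x=r\mathbf R_x^{\sigma'}$ are independent, and each has the law in that lemma. Let $\kappa$ be the constant of the lemma and put $\gamma_0=\kappa/(6\sqrt\theta)$.

Suppose that for some $\mathbf Q'$, a set $\mathcal S$ of at least $p/2$ states satisfies $\delta_x(\sigma',\mathbf Q')\le\gamma_0$. In each $\sigma'$-block that meets $\mathcal S$, take the smallest member of $\mathcal S$ as representative. At least $p/2-r\ge p/4$ members of $\mathcal S$ are not representatives. Each such $x$, with representative $x'$, satisfies
$$\|U_x-U_{x'}\|_1=3r\|\mathbf P_x^{\sigma'}-\mathbf P_{x'}^{\sigma'}\|_1\le\kappa r/\sqrt\theta.$$
Condition on the rows of the representatives. By Lemma 3, these inequalities hold together with probability at most $e^{-2rp}$. A union bound over $\sigma'$ and $\mathcal S$ gives total probability at most $(2r)^pe^{-2rp}\le e^{-p}$.

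Outside this event, (10) shows that $(\mathbf P,\sigma)$ is $\gamma_0/4$-identifiable, and $\gamma_0/4=\kappa\varepsilon_n/240$. The family in the theorem consists of these pairs.

**(c) Information in the trajectory.** At each step, also reveal which of the three components of (9) was used. Let $\mathbb P_\sigma$ be the law of this enlarged data, with $\mathbf R$ integrated out. Let $\mathbb P_0$ be the corresponding law when the rows of $\mathbf R$ are independent $\mathrm{Dirichlet}(\theta/k,\ldots,\theta/k)$ vectors on all of $[p]$. The law $\mathbb P_0$ does not depend on $\sigma$.

Consider an $\mathbf R$-step from $x$. Suppose there have been $j$ earlier $\mathbf R$-steps from $x$, of which $j_y$ went to $y$ and $J_l$ went into block $l$. A state $y$ in block $l$ is chosen with conditional probability
$$\frac1r\cdot\frac{\theta/k+j_y}{\theta+J_l}\quad\text{under }\mathbb P_\sigma,\qquad\frac{\theta+J_l}{r\theta+j}\cdot\frac{\theta/k+j_y}{\theta+J_l}\quad\text{under }\mathbb P_0.$$
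Only the first factors differ. Bounding KL divergence by chi-square divergence, the divergence of this step is at most
$$\sum_l\frac{(J_l-j/r)^2}{(r\theta+j)(\theta+J_l)}\le\frac{Y}{r\theta^2},\qquad Y=\sum_l(J_l-j/r)^2.$$

Under $\mathbb P_\sigma$, the next block is uniform given the past. The updated value $Y'$ therefore has conditional mean $Y+1-1/r$ and conditional variance $4Y/r$. It follows that
$$\mathbb E[(j+1)Y'-jY\mid\text{past}]\ge Y,\qquad\mathbb E[Y'^2-Y^2\mid\text{past}]\le3Y+1.$$
Let $H_x$ be the expected sum of $Y$ over all $\mathbf R$-steps from $x$. Sum the two inequalities along the trajectory and apply Cauchy–Schwarz to the final value of $jY$. Since $j\le N_x$,
$$H_x^2\le\mathbb EN_x^2\,(3H_x+\mathbb EN_x).$$
As $N_x\le N_x^2$, this implies $H_x\le4\mathbb EN_x^2$. By the chain rule,
$$\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_0)\le\frac4{r\theta^2}\sum_x\mathbb EN_x^2.\tag{11}$$

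**(d) The visit counts.** The quantity $\mathbb E\|u\mathbf R^j\|_2^2$ is the probability that two conditionally independent $j$-step $\mathbf R$-walks, started uniformly, end at the same state.

Condition on the first walk, and let $\mathcal V$ be its set of at most $j+1$ states. The rows outside $\mathcal V$ retain their prior law, and only these rows affect whether the second walk hits $\mathcal V$. The prior given $\sigma$ is invariant under a transitive group of permutations of the states, so each position of a walk is uniform under it. Hence
$$\mathbb E\|u\mathbf R^j\|_2^2\le(j+1)^2/p.$$
By (10) and convexity, $\mathbb E\|\pi\|_2^2\le6/p$.

Decomposing a path at its last uniform jump gives $(\mathbf P^h)_{xx}\le(2/3)^h+\pi_x$. For a stationary start this yields $\sum_x\mathbb E[N_x^2\mid\mathbf P]\le5n+n^2\|\pi\|_2^2$. A uniform start at most doubles the bound, by (10). Thus $\sum_x\mathbb EN_x^2\le22n^2/p$, and (11) gives
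$$I(\sigma;\text{data})\le\frac{88n^2}{pr\theta^2}\le0.01\,p\log r.$$

**(e) Conclusion.** There are at least $r^p/(p+1)^r$ balanced maps. At most $r!\,e^{0.326p}r^{p/10}$ maps lie within distance $1/10$ of a given one. Since $2\le r\le\sqrt p$ and $p$ is large, (3) applies with $H=0.4\,p\log r$. Therefore $d(\hat\sigma,\sigma)\le1/10$ has probability at most $0.1$.

Together with (b), this proves the first assertion. The bound on $L_\pi$ follows from identifiability. The bound on $L_{\tilde\pi}$ follows from Proposition 2, because $p\tau_*/n\le4\varepsilon_n^2$ and $\varepsilon_n$ is smaller than a suitable constant. ∎

### B.3 Proof of Corollary 1

Theorem 1, Proposition 2 and Markov's inequality give
$$\mathbb P\{d(\hat\sigma,\sigma_*)>1/10\}\le C(\varepsilon_n+p\tau_*/n)/\gamma.$$
For the converse, apply Theorem 2 with length $\lfloor cp\rho/\gamma^2\rfloor$. An estimator for a shorter trajectory is also an estimator for this length. ∎

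### B.4 Proof of Theorem 3

We use the following theorem from [20]. Suppose a Boolean relation is not 0-valid, 1-valid, Horn, dual Horn, affine or bijunctive. Then for some $\eta>0$, it is NP-hard to distinguish satisfiable systems of constraints from systems in which every assignment violates at least an $\eta$ fraction.

The relation "exactly two of four variables are true" qualifies. It contains neither constant vector, it is not closed under AND, OR or majority, and its size, six, is not a power of two.

Take an instance with $k$ constraints, and hence at most $4k$ variables. Put $p=8k$ and identify the variables with distinct states. For $x\le k$, let $\mathbf R_x$ be the average of the point masses at the four variables of constraint $x$. Let the other rows of $\mathbf R$ be uniform, and define $\mathbf P$ by (9).

A satisfying assignment extends to a balanced partition $\sigma$, because at most half of the states are variables. Then $\mathbf R_x^\sigma=(1/2,1/2)$ for all $x$, so $\mathbf P$ is lumpable.

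Suppose instead that every assignment violates at least $\eta k$ constraints, and let $\sigma$ be balanced. Each block contains at least $3k$ states with uniform rows. Pair each violated constraint $x$ with a distinct such state $x'$ in its own block. For every $\mathbf Q$,
$$\delta_x+\delta_{x'}\ge\tfrac13\|\mathbf R_x^\sigma-(1/2,1/2)\|_1\ge1/6.$$
By (10), $L_\pi(\sigma,\mathbf Q)\ge\eta/96$. ∎

## C Proofs for Results of Section 5

### C.1 Proof of Theorem 4

We use [10, Theorem 1.2]. For two distributions on $K$ points, equality can be distinguished from $\ell_1$ distance at least $\alpha$, with error probability at most $e^{-H}$, using
$$C\left(\frac{K^{2/3}H^{1/3}}{\alpha^{4/3}}+\frac{\sqrt{KH}+H}{\alpha^2}\right)$$
samples from each. Take
$$K=pr,\qquad H=C_1p\log(r/\varepsilon),\qquad\alpha=\frac{\varepsilon^2}{16\log(8r/\varepsilon)},$$
with $C_1$ a large constant. By the hypothesis on $n$, the required sample size is at most $n/20$.

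Use the Poisson representation of Section B.1. Except with probability $4/n$, we have $n/2\le\sum_xT_x\le2n$, and hence $n/4\le\sum_xt_x\le2n$. At most $(9/\varepsilon)^p$ grid vectors $t$ satisfy these bounds.

Fix such a deterministic $t$. The points in the intervals $(0,t_x]$, in random order, form a Poisson number of independent pairs with law $\mu_x\mathbf P_{xy}$. That number is at least $n/8$, except with probability $e^{-cn}\le e^{-H}$. A union bound over $(t,\sigma,\sigma')$ shows that, except with probability $\varepsilon$, every test whose two laws are equal or at least $\alpha$ apart answers correctly. In particular this holds at the random $t$ used by the algorithm.

On these events $\sigma_*$ passes all its tests, because $(X,Y)$ and $(\tilde X,Y)$ have the same law when $\sigma=\sigma_*$. By Lemma 4, every $\sigma$ with $A_\mu(\sigma)\ge\varepsilon$ fails the test with $\sigma'=\sigma_*$. Thus $A_\mu(\hat\sigma)<\varepsilon$.

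Finally, $N_x\le2t_x+2\varepsilon n/p+(N_x-2T_x)_+$. By (4),
$$\mathbb EA_{\tilde\pi}(\hat\sigma)\le8\varepsilon+2p/n+2(\varepsilon+4/n)\le C\varepsilon.\qquad∎$$

### C.2 Proof of Theorem 5

**(a) The prior.** Put $g=\lfloor(r-1)/2\rfloor$, $k=\lfloor p/(4g)\rfloor$ and $\lambda=r^{-1/3}/10$. Designate $2gk\in[p/4,p/2]$ states as *sources* and the remaining $p'\ge p/2$ as *targets*.

Divide the sources into $g$ fixed groups of size $2k$. Independently and uniformly, split each group into two *clusters* of size $k$, and record the split by signs $s_x\in\{+,-\}$.

Independently for each group and each target $y$, choose a type. It is *shared* with probability $\lambda$, and $+$ or $-$ with probability $(1-\lambda)/2$ each. For a source $x$ in that group, put
$$\Lambda_{xy}=\begin{cases}1/(2k)&\text{if the type is shared},\\ \lambda/k&\text{if the type is }s_x,\\0&\text{otherwise}.\end{cases}$$
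In the second case we say that the cluster of $x$ *owns* $y$. Write $\Lambda_{x\cdot}$ for a row sum and $|\Lambda|$ for the total sum.

Let $\mathcal G$ be the event that both of the following hold.

- Every group has at most $2\lambda p'$ shared targets.
- For each ordered pair of distinct clusters, at least $p'/8$ targets are owned by the first and receive zero intensity from the second.

A given target has the second property with probability at least $(1-\lambda)^2/4>1/5$. Chernoff's bound gives $\mathbb P(\mathcal G^c)\le2r^2e^{-c\lambda p}\le0.1$. On $\mathcal G$,
$$\lambda p'/8\le k\Lambda_{x\cdot}\le2\lambda p',\qquad|\Lambda|\ge cpr^{2/3}.$$

**(b) The chain.** On $\mathcal G$, let a source $x$ move to target $y$ with probability $\Lambda_{xy}/\Lambda_{x\cdot}$. From a target, toss a fair coin. On heads, move to a uniform target. On tails, move to source $x$ with probability $\Lambda_{x\cdot}/|\Lambda|$. Start at a uniform target.

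This chain has at most $2g+1\le r$ distinct rows. Every row of $\mathbf P^2$ dominates half of the common target row, so $\tau_*\le4$. Every source has $\pi_x=\Lambda_{x\cdot}/(3|\Lambda|)\ge1/(24p)$. The row of one cluster puts mass at least $1/16$ outside the support of the row of any other. Rows of different clusters are thus at $\ell_1$ distance at least $1/8$.

Consider independent counts $M_{xy}\sim\mathrm{Poi}(\Lambda_{xy})$. If $n\le cpr^{2/3}$ with $c$ small, then on $\mathcal G$ their total is at least $n$ with probability at least $0.9$. Given the total, the shuffled points are independent pairs with law $\Lambda/|\Lambda|$. Using one pair after each tail simulates the trajectory exactly.

**(c) Information in the counts.** Given $s$, the counts attached to different group–target pairs are independent. For one such pair, the total equals $j$ with probability
$$a_j+b_j,\qquad a_j=\frac{\lambda e^{-1}}{j!},\qquad b_j=\frac{(1-\lambda)e^{-\lambda}\lambda^j}{j!}.$$
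As a reference law, keep this law of the total and place the $j$ points independently and uniformly in the group. The reference does not depend on $s$.

Under the true law, given a total $j\ge1$, the points are placed uniformly in one random cluster with probability $b_j/(a_j+b_j)$, and uniformly in the group otherwise. The conditional chi-square divergence is therefore $(2^{j-1}-1)b_j^2/(a_j+b_j)^2$. The KL divergence for one pair is at most
$$\sum_{j\ge2}2^{j-1}\frac{b_j^2}{a_j}\le e\lambda^3\sum_{j\ge2}\frac{2^{j-1}}{j!}\le6\lambda^3.$$
Hence $I(s;M)\le6gp\lambda^3\le0.003p$.

**(d) Conclusion.** Suppose $A_\pi(\hat\sigma)\le c_2=1/15360$, with minimizer $\mathbf G$. Then at most $384c_2p\le2gk/10$ sources satisfy $\|\mathbf P_x-\mathbf G_{\hat\sigma(x)}\|_1\ge1/16$. Any two other sources in the same $\hat\sigma$-block belong to the same cluster. So $s_x$ is a function of $\hat\sigma(x)$ on all but a tenth of the sources.

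For a fixed $\hat\sigma$, at most $2^re^{0.326(2gk)}$ sign vectors have this property, out of at least $2^{2gk}/(2k+1)^g$. For large $p$, (3) applies with $H=p/12$ and bounds the success probability by $0.1$.

If an estimator achieved $A_\pi\le c_2$ with probability at least $1/2$ for every chain in (b), the simulation would succeed with probability at least $0.9^2/2>0.1$. This contradiction proves the bound for $A_\pi$. Proposition 2 transfers it to $A_{\tilde\pi}$ when $n\ge Cp$. ∎

## D Technical Lemmas

The first lemma is the main analytic tool. It holds for every alternative $u$, including those with entries much larger than the corresponding entries of $q$.

**Lemma 1 (Lower Tail of the Chi-Square Statistic).** Let $u,q$ be probability vectors on $[r]$ and let $t\ge\rho$. Let $M_l\sim\mathrm{Poi}(tu_l)$ be independent. Put $v_l=q_l+1/r$, $s=\rho/(128r)$ and
$$S=\sum_l\frac{(M_l-tq_l)^2-M_l}{tv_l}.$$
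Then
$$\log\mathbb Ee^{-sS}\le\log r-\frac{st}{24}\|u-q\|_1^2.$$

**Proof.** Let $M\sim\mathrm{Poi}(\mu)$ and $f=(M-\lambda)^2-M$. Suppose $0<a\le1/128$ and $0\le a\lambda\le s$, and put $z=a\mu$ and $\Delta=\mu-\lambda$. We first show that
$$\log\mathbb Ee^{-af}\le16s^2-\frac{a\Delta^2}{8(1+z)}.\tag{12}$$

Set $\beta=2a\Delta/(1+4z)$. Then $|\beta|\le1/2$, and $\mu'=\mu e^{a-\beta}$ is at most $2\mu$. Complete the square and tilt the Poisson law. With $M'\sim\mathrm{Poi}(\mu')$,
$$\mathbb Ee^{-af}=\exp\Big(\frac{\beta^2}{4a}+\beta\lambda+\mu'-\mu\Big)\ \mathbb E\exp\Big\{-a\Big(M'-\lambda-\frac\beta{2a}\Big)^2\Big\}.$$

For a standard normal $\zeta$, we have $e^{-ay^2}=\mathbb Ee^{i\sqrt{2a}\,\zeta y}$. Taking the modulus of the Poisson characteristic function bounds the last expectation by $\mathbb Ee^{-W}$, where
$$W=\mu'\{1-\cos(\sqrt{2a}\,\zeta)\}.$$
Here $\mathbb EW=\mu'(1-e^{-a})$ and $0\le W\le2z\zeta^2$. Consequently
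$$\log\mathbb Ee^{-W}+\mathbb EW\le\min\{\mathbb EW,\tfrac12\mathbb EW^2\}\le\min\{2z,6z^2\}\le\frac{8z^2}{1+z}.$$
Also $\mu'-\mu-\mathbb EW=\mu(e^{-\beta}-1)\le\mu(\beta^2-\beta)$. Combining these bounds,
$$\log\mathbb Ee^{-af}\le\frac{\beta^2(1+4z)}{4a}-\beta\Delta+\frac{8z^2}{1+z}=-\frac{a\Delta^2}{1+4z}+\frac{8z^2}{1+z}.$$
Since $z^2\le2s^2+2a^2\Delta^2$ and $16a\le1/8$, this proves (12).

Apply (12) with $\mu=tu_l$, $\lambda=tq_l$ and $a=s/(tv_l)\le sr/\rho=1/128$. Summing over $l$ gives
$$\log\mathbb Ee^{-sS}\le16s^2r-\frac{st}8\sum_l\frac{(u_l-q_l)^2}{v_l+su_l}.$$
We have $16s^2r\le\log r$ and $\sum_l(v_l+su_l)\le3$. Cauchy–Schwarz finishes the proof. ∎

The next lemma handles the dependence of the trajectory without any mixing assumption.

**Lemma 2 (Windows).** In the setting of Section B.1, the following hold.

(i) The opened windows at $x$ have total length at most $2T_x$.

(ii) If $T_x\ge2\rho$, the complete windows at $x$ satisfy $\displaystyle\sum_Bt_B^2\ge\frac{mT_x^2}{32(T_x+m)}$.

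(iii) The event that $B$ is opened is independent of the marked points in $B$. If each $W_B\ge0$ is a function of those points with $\mathbb EW_B\le1$, then $\mathbb E\prod_{B\text{ opened}}W_B\le1$.

**Proof.** (i) An opened window ends at $b_{j+1}\le2b_j<2T_x$.

(ii) Let $b_J$ be the largest endpoint not exceeding $T_x$. Then $b_J\ge b_1=2\rho$ and $b_J>T_x/2$. The complete windows cover $(b_J/2,b_J]$, which has length at least $T_x/4$. A window meeting this interval starts after $T_x/8$, so its length is at least $\min\{T_x,m\}/8$. Hence $\sum_Bt_B^2\ge T_x\min\{T_x,m\}/32$, which implies the claim.

(iii) Reveal $X_0$ and all points in the initial intervals $(0,\rho]$. Then run the chain. Whenever the next required point at a state has not been revealed, reveal whole windows at that state, in order, until it appears.

The windows revealed during the $n$ transitions are exactly the opened ones. Each is selected using only previously revealed information, and distinct windows are independent. This proves the first assertion. It also shows that the running product of the $W_B$ is a nonnegative supermartingale. Almost surely finitely many windows are opened, so Fatou's lemma gives the second assertion. ∎

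The third lemma shows that a wrong partition is very unlikely to be nearly lumpable under the Dirichlet prior.

**Lemma 3 (Small Balls for Dirichlet Sums).** There is a universal $\kappa>0$ with the following property. Let $W$ be an $r\times r$ doubly stochastic matrix such that $\sum_a(1-W_{a\phi(a)})\ge r/10$ for every permutation $\phi$. Let $\theta\ge320$, and let $U=\sum_aF_a$ with independent $F_a\sim\mathrm{Dirichlet}(\theta W_{a1},\ldots,\theta W_{ar})$, where a zero parameter gives a zero coordinate. Then
$$\sup_{z\in\mathbb R^r}\mathbb P\{\|U-z\|_1\le\kappa r/\sqrt\theta\}\le e^{-8r}.$$

**Proof.** The entries of $W$ exceeding $1/2$ lie in distinct rows and columns. Extending them to a permutation shows that
$$\sum_a(1-\max_bW_{ab})\ge r/20.$$
For $\mathcal B\subseteq[r]$, put $w_a=\sum_{b\notin\mathcal B}W_{ab}$. If $\mathcal B$ is uniformly random, then
$$\mathbb E\,w_a(1-w_a)=\tfrac14\Big(1-\sum_bW_{ab}^2\Big)\ge\tfrac14(1-\max_bW_{ab}).$$
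We may therefore fix $\mathcal B$ with $\sum_aw_a(1-w_a)\ge r/80$.

Call row $a$ *good* if $w_a\ge1/160$, and put $c_b=\sum_{a\text{ good}}W_{ab}\le1$. Then
$$\sum_{b\in\mathcal B}c_b=\sum_{a\text{ good}}(1-w_a)\ge r/160.$$
So the set $\mathcal B'=\{b\in\mathcal B:c_b\ge1/320\}$ has size $\nu\ge r/320$.

Let $f_\alpha$ be the $\mathrm{Gamma}(\alpha,1)$ density. For $\alpha\ge1$, Stirling's formula gives $\sup f_\alpha\le C/\sqrt\alpha$ and $f_\alpha(\alpha)\ge c/\sqrt\alpha$.

The vector $\theta F_a$ is distributed as independent $\mathrm{Gamma}(\theta W_{ab},1)$ variables conditioned to sum to $\theta$. For a good row, the law of its coordinates in $\mathcal B$ therefore has density
$$\frac{f_{\theta w_a}(\theta-\sum_{b\in\mathcal B}y_b)}{f_\theta(\theta)}\le C$$
with respect to the law of the unconditioned gamma variables.

Condition on the rows that are not good. At the cost of a factor $C^r$, replace the $\mathcal B$-coordinates of the good rows by independent gamma variables. Their sums down the columns $b\in\mathcal B'$ are then independent $\mathrm{Gamma}(\theta c_b,1)$ variables. Thus $(\theta U_b)_{b\in\mathcal B'}$ has a density bounded by $C^r(C/\sqrt\theta)^\nu$.

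An $\ell_1$ ball of radius $\kappa r\sqrt\theta$ in $\mathbb R^\nu$ has volume at most $(2e\kappa r\sqrt\theta/\nu)^\nu$. The probability in question is therefore at most $C^r(C\kappa)^\nu$. Since $\nu\ge r/320$, this is at most $e^{-8r}$ for small $\kappa$. ∎

The last lemma shows that a poor aggregation is exposed by the resampling test against the true one.

**Lemma 4 (Resampling).** Suppose $\mathbf P_x=\mathbf G_{\sigma_*(x)}$. Let $X\sim\mu$ and $Y\sim\mathbf P_X$. Independently of $Y$ given $X$, draw $\tilde X$ from $\mu$ conditionally on $\sigma(\tilde X)=\sigma(X)$. Let $\alpha$ be the $\ell_1$ distance between the laws of $(\sigma_*(X),Y)$ and $(\sigma_*(\tilde X),Y)$. If $0<\varepsilon\le1$ and $A_\mu(\sigma)\ge\varepsilon$, then
$$\alpha\ge\frac{\varepsilon^2}{16\log(8r/\varepsilon)}.$$

**Proof.** Let $K_{ab}=\mathbb P\{\sigma_*(X)=a,\ \sigma_*(\tilde X)=b\}$. This matrix is symmetric. Denote its row sums by $m_a$. Then
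$$\alpha=\sum_{a,y}\Big|\sum_bK_{ab}(\mathbf G_{ay}-\mathbf G_{by})\Big|,\qquad A_\mu(\sigma)\le\sum_{a,b}K_{ab}\|\mathbf G_a-\mathbf G_b\|_1.$$
The inequality follows by using block averages as centers.

Put $\eta=\varepsilon/8$ and $\bar g_y=\sum_am_a\mathbf G_{ay}$, and discard the states with $\bar g_y=0$. Let $H_{ay}$ be $\mathbf G_{ay}$ clipped to the interval $[\eta\bar g_y,\ r\bar g_y/\eta]$.

Clipping from below changes the weighted mass by at most $\eta$. Since $\mathbf G_{ay}\le\bar g_y/m_a$, clipping from above affects only blocks with $m_a<\eta/r$. Therefore
$$\sum_am_a\|\mathbf G_a-H_a\|_1\le2\eta.$$

The function $\phi_{ay}=\log(H_{ay}/\bar g_y)$ satisfies $|\phi_{ay}|\le\log(r/\eta)$. By the symmetry of $K$,
$$2\alpha\log(r/\eta)\ge\sum_{a,b,y}K_{ab}(\mathbf G_{ay}-\mathbf G_{by})(\phi_{ay}-\phi_{by})\ge2\sum_{a,b,y}K_{ab}\frac{(H_{ay}-H_{by})^2}{H_{ay}+H_{by}}.$$
The second step holds because clipping is monotone and 1-Lipschitz, and because $(h-h')\log(h/h')\ge2(h-h')^2/(h+h')$.

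Since $\sum_{a,b,y}K_{ab}(H_{ay}+H_{by})\le4$, Cauchy–Schwarz gives
$$\varepsilon\le A_\mu(\sigma)\le4\eta+2\sqrt{\alpha\log(r/\eta)}.$$
Rearranging proves the lemma. ∎
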